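# Hadamard Sketching without Delocalization: Self-Normalized Inference and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Dobriban base inference with the subsampled randomized Hadamard transform (SRHT) on a central limit theorem for quadratic forms. It requires delocalized data, and they show that it can fail otherwise. We determine how far this requirement can be removed by normalizing each form by its variance given the random signs. Let $m$ be the sketch size, $n$ the number of data rows, and $\nu=m(1-m/n)$.

For the usual Walsh–Hadamard matrix, every quadratic form is conditionally normal wherever its conditional variance is nonzero, up to an average error $O(\nu^{-1/2})$. This order is optimal. Consequently, score regions for least-squares coefficients and for PCA eigenvectors have coverage at least $1-\alpha-O(p^3\nu^{-1/2})$ on every $n\times p$ dataset. The main tool is an exponential inequality for a Rademacher quadratic form divided by a random normalizer that can be arbitrarily small.

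Two examples mark the limits, both with $m\to\infty$ and $m/n\to0$. First, changing an $O(1/m)$ fraction of the Walsh rows gives an equally fast Hadamard matrix under which the least-squares region has arbitrarily small coverage, for large fixed $p$. We also characterize the Hadamard matrices for which all quadratic forms are conditionally normal. Second, the sandwich ellipsoid undercovers on a dataset with three nonzero rows, for Hadamard and for Rademacher sketches. The Rademacher case was left open by Wang, Zhang and Dobriban.

**Keywords:** Sketching, Hadamard transform, self-normalization, Berry–Esseen bound, Littlewood–Offord problem.

## 1 Introduction

A confidence region computed from a sketch is meant for a user who cannot afford to analyze the full dataset. Ideally, its validity should not depend on properties that only such an analysis would reveal. The existing limit theory for the SRHT depends on one such property, delocalization.

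A *Hadamard matrix* is a matrix $H\in\{\pm1\}^{n\times n}$ with $H^\top H=nI_n$. For $1\le m<n$, the associated sketch is
$$S=m^{-1/2}BHD,\qquad \gamma=m/n,\qquad \nu=m(1-\gamma).\tag{1}$$
Here $B$ and $D$ are independent diagonal matrices with i.i.d. Bernoulli$(\gamma)$ and Rademacher entries, respectively. The SRHT (Ailon and Chazelle, 2006) uses the *Walsh matrix* $H_{rj}=(-1)^{r\cdot j}$, where $r,j\in\mathbb F_2^{\log_2n}$.

Wang, Zhang and Dobriban (2024), henceforth WZD, prove that $a^\top S^\top S\tilde a$ is asymptotically normal for unit vectors $a,\tilde a$. They assume that one of the vectors has vanishing sup norm, that $m/\log^2n\to\infty$, and that $\limsup\gamma<1$. They also exhibit two vectors with four nonzero entries for which the form has an atom at zero.

A natural response is to condition on $D$. The form is then a sum of independent terms, whose variance can be estimated from the sketch. If that variance stays away from zero, studentizing is routine. For localized data it does not. In the example of WZD it vanishes with probability $1/2$, and a perturbation of the example puts it at any small scale. A small variance might come from a few exceptional rows, which would make the limit Poisson rather than normal.

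We show that this does not happen for the Walsh matrix, but does happen for Hadamard matrices that agree with it in almost every row.

### 1.1 A concrete result: sketched least squares

Fix $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and let $\beta$ minimize $\|y-Xb\|$. Write $(\tilde x_r,\tilde y_r)$ for the rows of $(SX,Sy)$. For a candidate $b$, form the sketched scores $\hat\psi_r(b)=\tilde x_r(\tilde y_r-\tilde x_r^\top b)$ and put
$$\hat g=\sum_r\hat\psi_r,\qquad \hat V=(1-\gamma)\sum_r\hat\psi_r\hat\psi_r^\top,\qquad T=\hat g^\top\hat V^\dagger\hat g,\qquad \hat\rho=\operatorname{rank}\hat V.\tag{2}$$
Let $c_\alpha(\rho)$ be the $1-\alpha$ quantile of $\chi^2_\rho$, with $c_\alpha(0)=0$. The *score region* is
$$\mathcal C=\{b:\ T(b)\le c_\alpha(\hat\rho(b))\}.\tag{3}$$

**Theorem 1.1 (Informal).**

1. *For the Walsh matrix, $P(\beta\in\mathcal C)\ge1-\alpha-Cp^3/\sqrt\nu$ for all $m,n,X,y$.*
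2. *For every $\delta>0$ there is a fixed dataset, padded with zero rows, whose leverage scores are at most $\delta$ and which has the following property. Whenever $m\to\infty$ and $m/n\to0$, there are Hadamard matrices that agree with the Walsh matrix in all but an $O(1/m)$ fraction of rows and give $\limsup P(\beta\in\mathcal C)\le\delta$.*

We make three comments.

- **No conditions on the data.** Part 1 involves no leverage, residual or conditioning assumption, and no lower bound on $m$ in terms of $n$.
- **No slack.** The region has no tuning parameter. It is exact up to the same error, apart from the event that every sketched score vanishes at $\beta$.
- **The role of the dyadic structure.** WZD compute their variance through a dyadic expansion. Under their delocalization condition the same variance limit holds for every Hadamard matrix. The dyadic structure starts to matter when that condition is dropped.

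**Proof sketch.** Given $D$, the contribution of row $r$ to a quadratic form is a Walsh series $\sum_tq_t(D)(-1)^{r\cdot t}$. Its coefficient $q_t$ involves only the pairs $\{j,k\}$ with $j+k=t$, and these pairs form a matching. We downweight a bounded number of the coefficients so that none dominates. The matching property then forces the weighted sum of squares to concentrate. This controls the sum of the other coefficients, and Cauchy–Schwarz controls the downweighted ones. Hence the kurtosis of the row contributions has bounded expectation, whatever the size of their variance.

For part 2, we permute a few inputs of the last stage of the fast transform. Scores that would vanish on all rows now survive on a few, with a skewed distribution.

### 1.2 Main results and contributions

Theorem 2.2 is the self-normalized inequality. It gives finite-sample guarantees for the SRHT (Theorem 3.1) and the exact order of the normal approximation error (Theorem 3.2). Theorem 3.4 is the rewiring example. Theorem 3.6 is a necessary and sufficient condition on the Hadamard matrix, which involves only boundedly many columns at a time. Theorem 3.8 shows that the variance in (2) must be evaluated at the candidate $b$: evaluating it at the estimator gives the sandwich ellipsoid, which undercovers.

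**Table 1.** Worst-case behavior over all datasets.

| Sketch | Score region | Sandwich ellipsoid |
|---|---|---|
| Walsh | undercoverage $O(p^3/\sqrt\nu)$ | undercovers in the limit |
| Rewired Hadamard | coverage arbitrarily close to $0$ for large $p$ | undercovers in the limit |
| i.i.d. Rademacher | undercoverage $O(p^2/\sqrt m)$ | undercovers in the limit |

### 1.3 Related Work

The closest work is WZD, which we cite with the numbering of its revised version. Ahfock et al. (2021) prove an earlier central limit theorem for Hadamard sketches, also under a leverage condition. Lee and Ng (2022) study standard errors for sketched regression under a sampling model for the data. Lopes et al. (2018) and Zhang et al. (2023) develop bootstrap and rerandomization methods. In quantization, Ben-Basat et al. (2026) handle arbitrary inputs by composing several randomized transforms, and Feng et al. (2026) analyze a single one. These works do not treat quadratic forms with degenerate conditional variance.

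The statistic (2) is not new. It is a heteroskedasticity-robust version of the statistic of Anderson and Rubin (1949). Andrews and Guggenberger (2019) use it with a pseudoinverse and an estimated rank, and they *assume* a moment bound on the whitened scores. We prove that the Walsh transform supplies such a bound for every dataset, and that other Hadamard matrices need not. Paindaveine et al. (2020) observed, for i.i.d. samples, that score tests for eigenvectors can survive a vanishing eigengap. For nonstandard limits of Wald statistics at singularities, see Drton and Xiao (2016).

Self-normalized sums of independent variables are classical (Efron, 1969; Giné et al., 1997), but the summands in Theorem 2.2 are dependent. Its proof borrows the leverage-reducing reweighting of Cohen et al. (2015), decoupling by a random partition, and a self-bounding step in the style of Rudelson (1999). The proof of Theorem 3.6 combines Kleitman (1970) with a decoupling in the style of Costello et al. (2006).

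### 1.4 Organization of the paper

Section 2 reduces inference to a kurtosis bound and states the inequality. Section 3 treats the individual sketches, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

### 1.5 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. The rows of $H$ are $h_r^\top$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The data are deterministic throughout.

## 2 Self-Normalization via the Conditional Kurtosis

### 2.1 Reduction to a kurtosis bound

Let $A_1,\dots,A_d$ be arbitrary real $n\times n$ matrices. Put $\psi(z)=(z^\top A_az)_{a\le d}$ and $\mu=(\operatorname{tr}A_a)_{a\le d}$, and define
$$\psi_r=\psi(Dh_r),\qquad V=\frac1n\sum_r\psi_r\psi_r^\top,\qquad \kappa=\frac1n\sum_r(\psi_r^\top V^\dagger\psi_r)^2.$$
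These quantities depend only on $D$. Since $n^{-1}\sum_r\psi_r=\mu$, the centered quadratic forms are
$$\hat g:=\big(\operatorname{tr}A_a(S^\top S-I_n)\big)_{a\le d}=\frac1m\sum_r(B_r-\gamma)\psi_r.$$
Their conditional covariance is $(1-\gamma)V/m$. When $\mu=0$, this agrees with (2) for $\hat\psi_r=B_r\psi_r/m$, and we define $\hat V,T,\hat\rho$ as there.

For $d=1$, let $\mathrm{Kol}_A(D)$ be the Kolmogorov distance between $\mathcal N(0,1)$ and the conditional law of $\hat g/\operatorname{Var}(\hat g\mid D)^{1/2}$. Set it to zero if $V=0$, in which case $\hat g=0$. The worst-case normal approximation error is
$$\Delta(H,m)=\sup_{A\in\mathbb R^{n\times n}}\mathbb E\,\mathrm{Kol}_A(D).$$

**Proposition 2.1 (Reduction).** *Let $H$ be any Hadamard matrix. If $d=1$, then $\mathrm{Kol}_A(D)\le C\sqrt{\kappa/\nu}$. For any $d$, if $\mu=0$, then for all $\alpha\in(0,1)$,*
$$\big|P\big(T>c_\alpha(\hat\rho)\big)-\alpha P(\hat\rho>0)\big|\le C\,\mathbb E\min\big\{1,\ d\sqrt{\kappa/\nu}\big\}.$$

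### 2.2 A self-normalized inequality

A *matching* is a set of pairwise disjoint two-element subsets of $[n]$. For $e=\{j,k\}$, write $D_e=D_jD_k$.

**Theorem 2.2 (Self-Normalized Quadratic Forms).** *Let $\mathcal M_1,\dots,\mathcal M_L$ be matchings, no two of which share an edge. Let $q_0$ and the $a_e$ be arbitrary fixed vectors in $\mathbb R^d$, and put*
$$q_t=\sum_{e\in\mathcal M_t}a_eD_e\quad(t\ge1),\qquad Q=\sum_{t=0}^Lq_t,\qquad V=\sum_{t=0}^Lq_tq_t^\top.$$
*Then, for every $u\ge2$,*
$$P\Big(\sqrt{Q^\top V^\dagger Q}>133\,d\,u\Big)\le2e^{-u}.$$

With $\mathbb EV$ in place of $V$, this is a standard consequence of hypercontractivity. Here $V$ may be far smaller than its mean with constant probability.

The exponential decay cannot be improved. Take $d=1$, $q_0=0$, unit weights on a large balanced complete bipartite graph, and one edge per matching. Then $Q/\sqrt V$ converges in law to a product of two independent standard normals.

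## 3 Statistical Inference for Specific Sketching Distributions

### 3.1 The Walsh matrix

**PCA.** For a unit vector $v$, use the scores $\hat\psi_r(v)=(I_p-vv^\top)\tilde x_r\tilde x_r^\top v$ in (2). Let $\mathcal C$ be the set of unit vectors accepted as in (3). The target $\theta$ is any fixed unit eigenvector of $X^\top X$.

**LS.** Use the scores and region of Section 1.1. The target $\theta$ is any least-squares solution $\beta$, and $\varepsilon=y-X\beta$.

**Theorem 3.1 (Inference for Every Dataset).** *Let $H$ be the Walsh matrix. In both problems, for all data, all $1\le m<n$ and all $\alpha\in(0,1)$,*
$$\big|P(\theta\notin\mathcal C)-\alpha P(\hat\rho(\theta)>0)\big|\le Cp^3/\sqrt\nu.\tag{4}$$
*In least squares, if $X$ has full column rank, $p$ and $\alpha$ are fixed, and $m\to\infty$, then $\sup_{b\in\mathcal C}\|X(b-\beta)\|=O_P(\|\varepsilon\|/\sqrt m)$, uniformly over the data.*

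If $\hat\rho(\theta)=0$, then $\theta$ solves the sketched problem exactly and belongs to $\mathcal C$. The PCA statement needs no eigengap. It concerns each eigenvector separately and does not identify its position in the spectrum.

**CLT.** The corresponding result for a single form has a matching lower bound.

**Theorem 3.2 (Optimal Rate).** *The Walsh matrix satisfies $\Delta(H,m)\le C/\sqrt\nu$. Every Hadamard matrix satisfies $\Delta(H,m)\ge c/\sqrt{1+\nu}$. Moreover, for the regression $X=e_1$, $y=e_2$, the supremum over $\alpha$ of the left side of (4) is at least $c/\sqrt{1+\nu}-e^{-m}$.*

### 3.2 General Hadamard matrices

Under the delocalization condition of WZD (Theorem 3.2), the choice of Hadamard matrix is immaterial.

**Proposition 3.3 (Delocalized Data).** *Let $H_n$ be arbitrary Hadamard matrices, let $p$ be fixed, and let $\nu\to\infty$. Suppose that $X$ has full column rank and $\varepsilon\ne0$. If the largest leverage score tends to zero, or if $\|\varepsilon\|_\infty/\|\varepsilon\|\to0$, then $P(\beta\in\mathcal C)\to1-\alpha$.*

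In this generality, vanishing leverage cannot be weakened to any fixed positive bound. Let $W$ be the Walsh matrix of order $n/2$, and let $W^\pi$ be obtained by applying a permutation $\pi$ to its rows. Then
$$H^\pi=\begin{pmatrix}W&W^\pi\\W&-W^\pi\end{pmatrix}\tag{5}$$
is a Hadamard matrix. It can be applied with $n\log_2n$ additions and subtractions, and it is the Walsh matrix when $\pi$ is the identity.

**Theorem 3.4 (Rewiring Destroys Coverage).** *Let $\alpha,\delta\in(0,1)$. There are an integer $p$ and a fixed dataset $(X,y)$ with $X^\top X$ proportional to $I_p$ and all leverage scores at most $\delta$, such that the following holds. Let $n$ run through powers of two, with $m\to\infty$ and $m/n\to0$, and pad the data with zero rows. Then there are permutations $\pi_n$, moving an $O(p/m)$ fraction of the rows, for which the sketch based on $H^{\pi_n}$ satisfies*
$$\limsup_{n\to\infty}P(\beta\in\mathcal C)\le\delta.$$

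The example uses quadratic forms in a few columns that are nonzero on only a few rows. This turns out to be the only obstruction to conditional normality.

**Condition 3.5 (No Rare Forms).** *For every $k$ there is $c_k>0$ such that, for all $n$ and every $A$ supported on a $k\times k$ principal submatrix, the function $r\mapsto h_r^\top Ah_r$ is either identically zero or nonzero on at least $c_kn$ rows of $H_n$.*

**Theorem 3.6 (Characterization).** *Let $(H_n)$ be Hadamard matrices of increasing orders. Then $\Delta(H_n,m_n)\to0$ for every sequence $m_n$ with $\nu\to\infty$ if and only if Condition 3.5 holds.*

For the Walsh matrix, each sign pattern that occurs on $k$ columns has frequency at least $2^{-k}$. Thus one can take $c_k=2^{-k}$.

### 3.3 Rademacher sketches and the sandwich ellipsoid

A Rademacher sketch is an $m\times n$ matrix with i.i.d. uniform entries in $\{\pm m^{-1/2}\}$. For it we set $\gamma=0$ in (2). Theorem D.2 of WZD covers i.i.d. sketches whose kurtosis is bounded away from one, and they leave the Rademacher case to future work. The score region handles this case directly.

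**Proposition 3.7 (Rademacher Sketches).** *For a Rademacher sketch, (4) holds in both problems with right side $Cp^2/\sqrt m$.*

The conclusion of their theorem, however, does not extend. Let $\hat\beta$ be the sketch-and-solve estimator. Their sandwich covariance estimator gives the ellipsoid
$$\mathcal E=\{b:\ \hat g(b)^\top\hat V(\hat\beta)^{-1}\hat g(b)\le c_\alpha(p)\}.$$
For $h>0$ and $s=h\sqrt{2/m}$, consider the following data, padded with zero rows:
$$X=\begin{pmatrix}1&-s/2\\-1&-s/2\\0&1\end{pmatrix},\qquad y=\begin{pmatrix}1\\1\\s\end{pmatrix}.\tag{6}$$
Here $\beta=0$, and the condition number of $X$ tends to $\sqrt2$.

**Theorem 3.8 (The Sandwich Ellipsoid Undercovers).** *Let $m\to\infty$. Use either a Rademacher sketch, or any Hadamard sketch with $m/n\to0$. For the data (6),*
$$\hat g(\beta)^\top\hat V(\hat\beta)^{-1}\hat g(\beta)\Rightarrow\frac{h^2Z_1^2}{(h-Z_2)^2}+Z_2^2,$$
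*where $Z_1,Z_2$ are independent standard normals. For every $\alpha\in(0,1)$, the choice $h^2=c_\alpha(2)$ gives $\lim P(\beta\notin\mathcal E)>\alpha$. For $\alpha\le1/2$, the choice $h=1$ gives $\lim P(\beta\notin\mathcal E)\ge c/\sqrt{\log(1/\alpha)}$.*

## 4 Summary and Discussion

Delocalization can be removed from the central limit theorem for the SRHT, at the optimal rate, by conditioning on the signs. The improvement depends on the particular Hadamard matrix, and Theorem 3.6 says exactly which matrices allow it. Its use for inference also depends on evaluating the variance at the candidate parameter.

Our negative results concern conditional normality and two specific regions. They do not rule out other procedures, such as ones that inflate the variance. The score region is a joint region, so its projections give conservative intervals for single coefficients. We do not claim that the factor $p^3$ in (4), or the factor $d$ in Theorem 2.2, is optimal.

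# Appendix

## A Technical Reminders

Besides the classical Berry–Esseen theorem, we use four facts.

**(F1) Bonami's inequality** (de la Peña and Giné, 1999, Section 3.2). Let $Y=\sum_ey_eD_e$, where $e$ ranges over two-element sets and the $y_e$ lie in a Hilbert space. For $u\ge2$,
$$(\mathbb E\|Y\|^u)^{1/u}\le(u-1)\Big(\sum_e\|y_e\|^2\Big)^{1/2}.$$

**(F2) Fourth moments.** For independent centered vectors in a Hilbert space, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^2+\sum_i\mathbb E\|\xi_i\|^4.$$

**(F3) Kleitman (1970).** Suppose $v_1,\dots,v_N$ in a Hilbert space have norms at least $s>0$. With independent uniform signs, $\sum_i\pm v_i$ lies in any given open ball of radius $s$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

**(F4) Shao and Zhang (2022, Theorem 2.1).** Let $U_i$ be independent, let $\xi_i=\xi_i(U_i)\in\mathbb R^\rho$ be centered, and suppose that $Y=\sum_i\xi_i$ has covariance $I_\rho$. Let $Y^*$ and $R$ be functions of all the $U_i$ with $\|Y^*-Y\|\le R$. Let $R_i$ be a function of $(U_j)_{j\ne i}$. For every convex set $\mathcal K$ and $Z\sim\mathcal N(0,I_\rho)$,
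$$|P(Y^*\in\mathcal K)-P(Z\in\mathcal K)|\le C\Big(\sqrt\rho\sum_i\mathbb E\|\xi_i\|^3+\mathbb E\big[\|Y\|R\big]+\sum_i\mathbb E\big[\|\xi_i\|\,|R-R_i|\big]\Big).$$

## B Proofs of Results

### B.1 Proof of Proposition 2.1

**Lemma B.1.** *Let $(\xi_i,\zeta_i)$ be independent centered pairs, with $\xi_i\in\mathbb R^\rho$ and $\zeta_i$ a symmetric $\rho\times\rho$ matrix. Suppose that $Y=\sum_i\xi_i$ has covariance $I_\rho$, and that*
$$\sum_i\mathbb E\|\xi_i\|^4\le\eta^2,\qquad\sum_i\mathbb E\|\zeta_i\|_F^2\le\eta^2,\qquad\eta\le1.$$
*Put $\hat\Sigma=I+\sum_i\zeta_i$ and $O=\{\|\hat\Sigma-I\|_F\le1/2\}$. Then $P(O^c)\le4\eta^2$, and for all $x$,*
$$\big|P\big(O\cap\{Y^\top\hat\Sigma^{-1}Y>x\}\big)-P(\chi^2_\rho>x)\big|\le C\rho\eta.$$

*Proof.* The first claim is Chebyshev's inequality. Write $E=\sum_i\zeta_i$. Let $Y^*=\hat\Sigma^{-1/2}Y$ on $O$, and $Y^*=Y$ otherwise. Since $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$, we may apply (F4) with
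$$R=\|E\|_F\|Y\|,\qquad R_i=\|E-\zeta_i\|_F\|Y-\xi_i\|.$$
Cauchy–Schwarz gives $\sum_i\mathbb E\|\xi_i\|^3\le\sqrt\rho\,\eta$. Together with (F2), it also gives $\mathbb E[\|Y\|R]\le2\rho\eta$. Finally,
$$|R-R_i|\le\|\zeta_i\|_F\|Y-\xi_i\|+\|E-\zeta_i\|_F\|\xi_i\|+\|\zeta_i\|_F\|\xi_i\|.$$
By independence and Cauchy–Schwarz, the last sum in (F4) is at most $\rho\eta+\rho\eta+\eta^2$. Taking $\mathcal K$ to be a ball proves the lemma. ∎

Now condition on $D$, and let $\rho=\operatorname{rank}V$. If $\rho=0$, then $T=\hat\rho=0$ and there is nothing to prove. Otherwise, write $V=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{d\times\rho}$. Then $\psi_r=\Gamma\phi_r$, where
$$\frac1n\sum_r\phi_r\phi_r^\top=I_\rho,\qquad\frac1n\sum_r\|\phi_r\|^4=\kappa.$$
Set $\xi_r=(B_r-\gamma)\phi_r/\sqrt\nu$ and $\zeta_r=(B_r-\gamma)\phi_r\phi_r^\top/m$. Both moment sums in Lemma B.1 are at most $\kappa/\nu$.

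For $d=1$, the Berry–Esseen theorem gives $\mathrm{Kol}_A(D)\le C\sum_r\mathbb E|\xi_r|^3\le C\sqrt{\kappa/\nu}$.

In general, $\hat g=(\sqrt\nu/m)\Gamma Y$ and $\hat V=(\nu/m^2)\Gamma\hat\Sigma\Gamma^\top$. On $O$ we therefore have $\hat\rho=\rho$ and $T=Y^\top\hat\Sigma^{-1}Y$. Apply Lemma B.1 when $\kappa\le\nu$, use the trivial bound otherwise, and average over $D$. ∎

### B.2 Proof of Theorem 2.2

Fix $\epsilon>0$, put $K=2^{14}du^2$, and let $W_t=\mathbb Eq_tq_t^\top=\sum_{e\in\mathcal M_t}a_ea_e^\top$ for $t\ge1$.

**Step 1: deterministic weights.** The function
$$x\mapsto\log\det\Big(\epsilon I+\sum_{t\ge1}e^{-x_t}W_t\Big)+\frac1K\sum_{t\ge1}x_t$$
is continuous and coercive on $[0,\infty)^L$, so it has a minimizer. At that minimizer, define
$$\omega_t=e^{-x_t},\qquad G=\epsilon I+\sum_{t\ge1}\omega_tW_t,\qquad\ell_t=\omega_t\operatorname{tr}(G^{-1}W_t).$$
The partial derivative in $x_t$ is $1/K-\ell_t$. Hence $\ell_t\le1/K$, with equality whenever $\omega_t<1$. Since $\sum_t\ell_t\le d$, the set $J=\{0\}\cup\{t:\omega_t<1\}$ has at most $dK+1$ elements.

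**Step 2: the weighted normalizer concentrates.** For $t\ge1$ and $e\in\mathcal M_t$, put
$$\bar a_e=\sqrt{\omega_t}\,G^{-1/2}a_e,\qquad\bar q_t=\sum_{e\in\mathcal M_t}\bar a_eD_e,\qquad\bar V=\sum_{t\ge1}\bar q_t\bar q_t^\top.$$
Then $\sum_{e\in\mathcal M_t}\|\bar a_e\|^2=\ell_t$ and $\mathbb E\bar V=I-\epsilon G^{-1}$.

For $U\subset[n]$, let $\bar q_t^U$ be the part of $\bar q_t$ that comes from edges inside $U$. Distinct edges of a matching are disjoint. So, for a uniformly random subset $U$,
$$\bar V-\mathbb E\bar V=\sum_t\sum_{e\ne e'\in\mathcal M_t}\bar a_e\bar a_{e'}^\top D_eD_{e'}=16\,\mathbb E_U\sum_t\bar q_t^U(\bar q_t^{U^c})^\top.$$

Fix $U$ and condition on the signs outside $U$. The last sum then has the form in (F1), with values in the matrices under the Frobenius norm. Each edge belongs to only one matching, so the squared norms of the coefficients add up to at most
$$\sum_t\ell_t\|\bar q_t^{U^c}\|^2\le\frac1K\sum_t\|\bar q_t^{U^c}\|^2.$$
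Moreover, $(\bar q_t^{U^c})_t$ is the conditional expectation of $(\bar q_t)_t$ given the signs outside $U$, and $\sum_t\|\bar q_t\|^2=\operatorname{tr}\bar V$.

Let $z=(\mathbb E\|\bar V-\mathbb E\bar V\|_F^u)^{1/u}$. Minkowski's inequality, (F1) and Jensen's inequality give
$$z\le\frac{16u}{\sqrt K}\big(\mathbb E(\operatorname{tr}\bar V)^{u/2}\big)^{1/u}\le\frac{16u}{\sqrt K}\sqrt{d+\sqrt d\,z}\le\frac18\sqrt{1+z}.$$
Thus $z\le2/15$. By Markov's inequality, $\|\bar V-\mathbb E\bar V\|_F\le1/2$ outside an event of probability at most $e^{-u}$. Since $\omega_t\le1$, we then have
$$G^{-1/2}(V+\epsilon I)G^{-1/2}\succeq\bar V+\epsilon G^{-1}\succeq I/2.\tag{7}$$

**Step 3: the numerator.** For every $b$, Cauchy–Schwarz gives $|b^\top\sum_{t\in J}q_t|\le\sqrt{|J|\,b^\top Vb}$. Hence
$$\Big\|(V+\epsilon I)^{-1/2}\sum_{t\in J}q_t\Big\|\le\sqrt{dK+1}.$$
For $t\notin J$ we have $\omega_t=1$, so $G^{-1/2}\sum_{t\notin J}q_t$ has second moment $\sum_{t\notin J}\ell_t\le d$. By (F1) and Markov's inequality, its norm exceeds $eu\sqrt d$ with probability at most $e^{-u}$. Combining this with (7), with probability at least $1-2e^{-u}$,
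$$\|(V+\epsilon I)^{-1/2}Q\|\le\sqrt{dK+1}+\sqrt2\,eu\sqrt d\le133\,du.$$
The vector $Q$ lies in the range of $V$, so the left side increases to $(Q^\top V^\dagger Q)^{1/2}$ as $\epsilon\downarrow0$. Continuity of probability along increasing events completes the proof. ∎

### B.3 Proofs of Theorems 3.1 and 3.2

**The kurtosis.** For $t\ne0$, let $\mathcal M_t=\{\{j,k\}:j+k=t\}$. These are matchings with no common edges. Put $a_{\{j,k\}}=((A_a)_{jk}+(A_a)_{kj})_{a\le d}$ and $q_0=\mu$. Expanding $\psi_r$ and using Parseval's identity,
$$\psi_r=\sum_t(-1)^{r\cdot t}q_t,\qquad V=\sum_tq_tq_t^\top.$$
The substitution $D_j\mapsto(-1)^{r\cdot j}D_j$ preserves the law of $D$. It fixes $V$ and turns $Q=\psi_0$ into $\psi_r$. Integrating the tail bound of Theorem 2.2 therefore gives
$$\mathbb E\kappa=\mathbb E(Q^\top V^\dagger Q)^2\le Cd^4.\tag{8}$$
With Proposition 2.1, this proves the upper bound in Theorem 3.2.

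For least squares take $A_a=Xe_a\varepsilon^\top$. For PCA take $A_a=X(I_p-vv^\top)e_a(Xv)^\top$. These matrices have trace zero and produce the required scores at $\theta$. Thus (4) also follows from (8) and Proposition 2.1.

**The size of the region.** By a change of coordinates, assume $X^\top X=I_p$. Put $\tilde X=SX$ and $\tilde\varepsilon=S\varepsilon$. For a Rademacher vector $z$ and unit vectors $a,b$, we have $\mathbb E(a^\top z)^2(b^\top z)^2\le3$. It follows that:

- $\|\tilde X^\top\tilde X-I_p\|_F^2$ and $\sum_r\|\tilde x_r\|^4$ have expectations at most $3p^2/m$;
- $\|\tilde X^\top\tilde\varepsilon\|^2$ and $\sum_r\|\tilde x_r\|^2\tilde\varepsilon_r^2$ have expectations at most $3p\|\varepsilon\|^2/m$.

Let $b=\beta+tw\in\mathcal C$, with $t\ge0$ and $\|w\|=1$. Since $\hat g(b)$ lies in the range of $\hat V(b)$,
$$|w^\top\hat g(b)|\le\big(c_\alpha(p)\,w^\top\hat V(b)w\big)^{1/2}.$$
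Uniformly in $b$, the left side is at least $t(1-o_P(1))-O_P(m^{-1/2})\|\varepsilon\|$. The right side is $O_P(m^{-1/2})(\|\varepsilon\|+t)$. Hence $t=O_P(\|\varepsilon\|/\sqrt m)$.

**The lower bounds.** For any Hadamard matrix, take $A=e_1e_2^\top$, which corresponds to $X=e_1$ and $y=e_2$. Half of the $\psi_r$ equal $1$ and half equal $-1$. Thus $m\hat g=N_1-N_2$, where $N_1,N_2$ are independent Binomial$(n/2,\gamma)$ variables.

By Chebyshev's inequality, at least $3/4$ of the mass of $N_1$ lies on at most $C\sqrt{1+\nu}$ integers. Cauchy–Schwarz then gives
$$P(\hat g=0\mid D)=\sum_iP(N_1=i)^2\ge c/\sqrt{1+\nu}.$$
This atom proves the bound on $\Delta$. For the last claim, note that $P(\beta\notin\mathcal C)\le P(\hat g\ne0)$ and $P(\hat\rho>0)\ge1-e^{-m}$, and let $\alpha\uparrow1$. ∎

### B.4 Proof of Proposition 3.3

We may assume $X^\top X=I_p$ and $\|\varepsilon\|=1$. Fix a unit vector $w$, put $a=Xw$, and let $t_{ijkl}=n^{-1}\sum_rH_{ri}H_{rj}H_{rk}H_{rl}$. Then
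$$w^\top Vw=\sum_{i,j,k,l}a_ia_j\varepsilon_k\varepsilon_l\,t_{ijkl}\,D_iD_jD_kD_l.$$
Since $a^\top\varepsilon=0$, the terms whose indices pair up contribute $1-2\sum_ja_j^2\varepsilon_j^2$, which tends to $1$. The terms with exactly two indices of odd multiplicity vanish by orthogonality.

By Parseval's identity, $t_{ijkl}^2$ sums to one over any single index. This replaces the dyadic Lemma G.3 of WZD. The terms with four distinct indices therefore have a sum with second moment at most
$$24\sum_{i,j,k,l}a_i^2a_j^2\varepsilon_k^2\varepsilon_l^2\,t_{ijkl}^2\le24\min\{\|a\|_\infty^2,\|\varepsilon\|_\infty^2\}\to0.$$
Thus $V\to_PI_p$. By (F1), $\mathbb E\|\psi_r\|^4\le Cp^2$, so $\kappa=O_P(1)$. The proof of Proposition 2.1 gives $P(\hat\rho=p)\to1$, and that proposition then gives the claim. ∎

### B.5 Proof of Theorem 3.4

**The data.** Fix $k\ge2$ with $1/(2k)\le\delta$. The integer $p$ is chosen at the end. Write $n/2=2^l$. Index the rows of $W$ by $x\in\{\pm1\}^l$, so that its columns are the monomials in $x$. Row $x$ of $W^\pi$ is row $\pi(x)$ of $W$.

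Let $e_0$ and $e_i$ be the coordinate vectors of $\mathbb R^n$ that correspond to the monomials $1$ and $x_i$ in the left half of (5). Let $e_0'$ and $e_i'$ be their counterparts in the right half. Split $[pk]$ into blocks $I_1,\dots,I_p$ of size $k$. Define $y$ and the columns $X_j$ of $X$ by
$$y=e_0+e_0',\qquad X_j=\sum_{i\in I_j}(e_i+e_i').$$
Then $X^\top X=2kI_p$ and $\beta=0$. Every nonzero leverage score equals $1/(2k)$.

**The permutation.** Let $\omega(x)$ denote the last $l-pk$ coordinates of $x$. Choose disjoint sets $\Omega_1,\dots,\Omega_p\subset\{\pm1\}^{l-pk}$, each of size $\lceil2^{2-pk}/\gamma\rceil$. Each occupies a fraction $(8+o(1))/m$ of this cube, so the choice is possible for large $n$.

If $\omega(x)\in\Omega_j$, let $\pi$ act on the first two coordinates of block $I_j$ by the cycle
$$(+,+)\mapsto(+,-)\mapsto(-,-)\mapsto(+,+).$$
It fixes $(-,+)$ and all other coordinates. If $\omega(x)\notin\Omega:=\bigcup_j\Omega_j$, let $\pi(x)=x$. For each $j$, each of the three moved patterns occurs for $(1+o(1))/\gamma$ values of $x$.

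**The scores.** Index the rows of (5) by $(\sigma,x)$, where $\sigma=\pm1$ marks the upper or lower half. Let $D_i,D_i'$ be the random signs at $e_i,e_i'$. Row $(\sigma,x)$ of $H^\pi Dy$ equals $D_0+\sigma D_0'$. It is $2D_0$ on the half $\sigma=\sigma_0:=D_0D_0'$ and zero on the other half. We consider only the first of these halves.

Put $D_i''=\sigma_0D_i'$. Up to a common factor, the $j$th score is
$$f_j(x)=\sum_{i\in I_j}\big(D_ix_i+D_i''\,\pi(x)_i\big).$$
The signs $(D_i,D_i'')_{1\le i\le pk}$ are independent and uniform. They assign each $j$, independently, to one of three types.

- *Regular:* $D_i''=D_i$ for some $i\in I_j$. When $\omega(x)\notin\Omega$, the function $f_j$ is a nonzero linear form in the coordinates of block $I_j$.
- *Symmetric:* $D_i''=-D_i$ on all of $I_j$, and the first two signs $D_i$ of the block differ. Then $f_j$ is supported on the rows moved within $\Omega_j$. Its values on the three patterns are proportional to $(1,-1,0)$.
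- *Skewed:* $D_i''=-D_i$ on all of $I_j$, and the first two signs agree. Again $f_j$ is supported on those rows, but now its values are proportional to $(1,1,-2)$.

The skewed type has probability $2^{-k-1}$.

**The limit of the statistic.** Condition on $D$, and consider the sampled score columns $(B_xf_j(x))_x$. Only $O_P(1)$ sampled rows have $\omega(x)\in\Omega$. The nonregular columns have disjoint supports within those rows.

On the rows with $\omega(x)\notin\Omega$, the regular functions are bounded, centered and mutually orthogonal. Their sampled columns therefore have norms of order $\sqrt m$ and mutual inner products $o_P(m)$. Hence the nonzero columns, scaled to unit length, have Gram matrix $I+o_P(1)$. Since $\gamma\to0$,
$$T-\hat\rho=\sum_{j=1}^p\eta_{j,n}+o_P(1),\qquad\eta_{j,n}=\frac{(\sum_xB_xf_j(x))^2}{\sum_xB_xf_j(x)^2}-1,$$
where $\eta_{j,n}=0$ for a zero column.

For regular $j$, discarding the rows with $\omega(x)\in\Omega$ changes $\eta_{j,n}$ by $o_P(1)$. By the multivariate central limit theorem, these variables converge to independent copies of $\chi_1^2-1$. For nonregular $j$, the numbers of sampled rows of the three patterns converge to independent Poisson$(1)$ variables. These counts involve disjoint sets of rows, so all the limits are independent.

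Averaging over $D$, we obtain $T-\hat\rho\Rightarrow\sum_{j=1}^p\eta_j$. The $\eta_j$ are i.i.d. and integrable, and their law does not depend on $p$.

**The mean is positive.** The regular and symmetric types contribute mean zero. For the skewed type,
$$\eta_j=\frac{\sum_{a\ne b}v_av_b}{\sum_av_a^2}.$$
Here the number $M$ of terms $v_a$ is Poisson$(3)$, and the $v_a$ are i.i.d., equal to $1$ or $-2$ with probabilities $2/3$ and $1/3$. If $M\le1$, then $\eta_j=0$. If $M\ge2$, the identity $1/w=\int_0^\infty e^{-tw}dt$, a standard device for self-normalized sums, gives
$$\mathbb E[\eta_j\mid M]=M(M-1)\int_0^\infty\big(\mathbb Ev_1e^{-tv_1^2}\big)^2\big(\mathbb Ee^{-tv_1^2}\big)^{M-2}\,dt.$$
This is positive, because $\mathbb Ev_1e^{-tv_1^2}=\frac23(e^{-t}-e^{-4t})$. Thus $\mathbb E\eta_1>0$.

By Chebyshev's inequality, $c_\alpha(\rho)\le\rho+\sqrt{2p/\alpha}$ for $\rho\le p$. Consequently,
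$$\limsup_nP(\beta\in\mathcal C)\le P\Big(\sum_{j=1}^p\eta_j\le\sqrt{2p/\alpha}\Big).$$
By the law of large numbers, the right side is at most $\delta$ for large $p$. ∎

### B.6 Proof of Theorem 3.6

**Necessity.** Suppose Condition 3.5 fails for some $k$. Along a subsequence, there are then forms in $k$ columns that are nonzero on a fraction $\epsilon_n$ of the rows, where $1/n\le\epsilon_n\to0$. Take $m=\lceil\epsilon_n^{-1/2}\rceil$, so that $\nu\to\infty$.

With probability $2^{-k}$, all $k$ relevant signs equal one. On this event $V>0$, but with conditional probability at least $1-m\epsilon_n\to1$ none of these rows is sampled. The conditional law thus has an atom whose mass tends to one. Along the subsequence, $\liminf\Delta(H_n,m)\ge2^{-k-1}$.

**Sufficiency.** For functions on the rows, let $\|\cdot\|_2$ and $\|\cdot\|_4$ be the norms for the uniform probability measure. Take $A$ symmetric, without loss of generality, and put $F_D(r)=h_r^\top DADh_r$. When $F_D\ne0$, we have $\kappa=\|F_D\|_4^4/\|F_D\|_2^4$. By Proposition 2.1, it suffices to show that $\kappa$ is tight, uniformly in $n$ and $A$.

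*Step 1: forms in $K$ columns satisfy $\max_r|f(r)|\le C_K\|f\|_2$.* Fix the columns. Let $\mathcal P'\subset\{\pm1\}^K$ be the set of sign patterns that occur on them, and let $\mathcal P$ be the set of those with frequency at least $2^{-K-1}c_K$. The other patterns cover at most a fraction $c_K/2$ of the rows. By Condition 3.5, a form that vanishes on $\mathcal P$ therefore vanishes on $\mathcal P'$.

The space of forms is finite-dimensional, so $\max_{\mathcal P'}|f|\le C(\mathcal P,\mathcal P')\max_{\mathcal P}|f|$. There are finitely many pairs $(\mathcal P,\mathcal P')$, and $\max_{\mathcal P}|f|\le(2^{K+1}/c_K)^{1/2}\|f\|_2$. This proves the claim.

*Step 2: splitting the form.* Fix an integer $K\ge16$, and put $a_j^2=\sum_{i\ne j}A_{ji}^2$. The diagonal of $A$ contributes only the constant $\operatorname{tr}A$, which can be placed on any one diagonal entry. If at most $K$ of the $a_j$ are nonzero, Step 1 bounds $\kappa$. Otherwise, choose $\lambda>0$ with
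$$\sum_j\min\{1,a_j^2/\lambda^2\}=K.$$
The set $J=\{j:a_j>\lambda\}$ has at most $K$ elements, and $\sum_{j\notin J}a_j^2\le K\lambda^2$.

Write $F_D=F^J+F'$, where $F^J$ consists of the constant term and the $J\times J$ block. Applying (F1) to each row gives $\mathbb E\|F'\|_4^4\le CK^2\lambda^4$. By Step 1,
$$\|F_D\|_4\le C_K\|F_D\|_2+(C_K+1)\|F'\|_4.\tag{9}$$

*Step 3: anticoncentration.* We show that, for every Hadamard matrix,
$$P(\|F_D\|_2\le\lambda/2)\le CK^{-1/4}.\tag{10}$$
Let $D'$ be an independent copy of $D$, and put $U=\{j:D_j\ne D_j'\}$. This is a uniformly random set, independent of $D$. We have $F_D-F_{D'}=4G$, where
$$G=\sum_{j\in U}D_jg_j,\qquad g_j(r)=H_{rj}\sum_{i\notin U}A_{ji}D_iH_{ri}.$$
The square of the probability in (10) is thus at most $P(\|G\|_2\le\lambda/4)$. By orthogonality, $\|g_j\|_2^2=\sum_{i\notin U}A_{ji}^2$, whatever the signs.

For $i\ne j$, let $b_{ji}=A_{ji}^2/\max\{\lambda^2,a_j^2\}$. These weights sum to $K$, and each row sums to at most one. Consider the total weight of the ordered pairs that $U$ separates. The separation indicators of distinct unordered pairs are pairwise independent, so this weight has mean $K/2$ and variance at most $K/2$. It is therefore at least $K/4$, except with probability at most $8/K$.

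Fix such a $U$. Since $G$ is unchanged when $U$ and $U^c$ are exchanged, we may assume that $\sum_{j\in U,\,i\notin U}b_{ji}\ge K/8$. Then
$$\sum_{j\in U}\min\{1,\|g_j\|_2^2/\lambda^2\}\ge K/8.$$
Greedily form at least $K/32$ disjoint groups in $U$, each with $\sum\|g_j\|_2^2\ge\lambda^2$, and condition on the signs outside $U$. By (F2) and the Paley–Zygmund inequality, each group sum $\sum D_jg_j$ has norm at least $\lambda/2$ with probability at least $1/8$. The groups are independent, so at least $cK$ of them do so, except with probability at most $e^{-cK}$.

The group sums are symmetric. Multiply each by a fresh random sign, condition on everything else, and apply (F3). Altogether, $P(\|G\|_2\le\lambda/4)\le CK^{-1/2}$, which proves (10).

*Conclusion.* Given $\eta>0$, choose $K$ so that the bound in (10) is at most $\eta$. Then choose $M=M(K,\eta)$ so that $P(\|F'\|_4>M\lambda)\le\eta$. By (9), $\kappa^{1/4}\le C_K+2(C_K+1)M$ with probability at least $1-2\eta$, uniformly in $n$ and $A$. ∎

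### B.7 Proofs of Proposition 3.7 and Theorem 3.8

**Proposition 3.7.** Let $z_r$ be the rows of $\sqrt m\,S$. The matrices $A_a$ of Section B.3 have trace zero, so $\psi(z_r)$ has the form in (F1). If its covariance is zero, then $T=\hat\rho=0$.

Otherwise, whiten it on its range to get $\phi_r\in\mathbb R^\rho$, where $\rho\le p$. By (F1), $\mathbb E\|\phi_r\|^4\le81\rho^2$. Argue as in Section B.1, using Lemma B.1 with
$$\xi_r=\phi_r/\sqrt m,\qquad\zeta_r=(\phi_r\phi_r^\top-I)/m,\qquad\eta=9\rho/\sqrt m.$$
If $\eta>1$, the claim is trivial. ∎

**Theorem 3.8.** Let $(z_1,z_2,z_3)$ be the first three entries of a nonzero row of $\sqrt m\,S$. Put $u=z_1+z_2$, $v=z_1-z_2$ and $w=z_3$, so that $uv=0$. The rescaled sketched covariates and response are
$$x=(v,\ w-su/2)^\top\qquad\text{and}\qquad u+sw.$$
Let $P_m$ denote $1/m$ times the sum over the nonzero rows.

Every function averaged below depends only on $(z_1z_3,z_2z_3)$. For a Rademacher sketch this pair is uniform on $\{\pm1\}^2$. For a Hadamard sketch it is uniform over the $n$ rows, by orthogonality of the first three columns. In both cases, the central limit theorem gives
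$$(Z_{1,m},Z_{2,m}):=\sqrt{m/2}\,\big(P_m(vw),P_m(uw)\big)\Rightarrow(Z_1,Z_2).$$

The Gram matrix $P_m(xx^\top)$ converges in probability to $\operatorname{diag}(2,1)$, and its off-diagonal entry is $O_P(m^{-1/2})$. The scores at $\beta=0$ sum to
$$\hat g_1=sP_m(vw)=\frac{2h}mZ_{1,m},$$
$$\hat g_2=(1-s^2/2)P_m(uw)+sP_m(w^2-u^2/2)=\sqrt{2/m}\,\big(Z_{2,m}+o_P(1)\big).$$
Hence $\hat\beta_1=O_P(1/m)$ and $\hat\beta_2=\sqrt{2/m}\,(Z_{2,m}+o_P(1))$.

The fitted residual is
$$\hat e=(1+s\hat\beta_2/2)\,u+(s-\hat\beta_2)\,w-\hat\beta_1v.$$
On the rows with $v\ne0$, it equals $\sqrt{2/m}\,((h-Z_{2,m})w+o_P(1))$. On the other rows, it equals $u+o_P(1)$. Both errors are uniform over the rows. Thus $M=P_m(xx^\top\hat e^2)$ satisfies
$$M_{11}=\frac4m\big((h-Z_{2,m})^2+o_P(1)\big),\qquad M_{22}=2+o_P(1),\qquad M_{12}=O_P(1/m).$$
Since $\hat V(\hat\beta)=(1-\gamma)M/m$ and $P(Z_2=h)=0$, the stated limit follows. The limit law is continuous, so the coverage probabilities converge.

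Let $\Psi(x)=P(|Z_1|\le x)$, which is strictly concave on $[0,\infty)$. For $h^2=c_\alpha(2)$, the limiting coverage is
$$\mathbb E\Big[\Psi\Big(\sqrt{h^2-Z_2^2}\,\big(1-Z_2/h\big)\Big);\ |Z_2|<h\Big].$$
Pair $Z_2$ with $-Z_2$. By strict concavity, this expectation is smaller than
$$\mathbb E\Big[\Psi\Big(\sqrt{h^2-Z_2^2}\Big);\ |Z_2|<h\Big]=1-\alpha.$$

For $h=1$ and $\alpha\le1/2$, we have $c_\alpha(2)=2\log(1/\alpha)\ge1$. The limiting miscoverage is then at least
$$P(|Z_1|>1)\,P\big(|Z_2-1|<c_\alpha(2)^{-1/2}\big)\ge c/\sqrt{\log(1/\alpha)}.\qquad∎$$
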